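\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\J}{\mathbf J}
\newcommand{\Df}{\mathbf D}
\newcommand{\hf}{\widehat f}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A Short Convergence Proof for Distributed Functional Mirror Descent over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yu, Shi, Yuan and Ho that distributed functional mirror descent has ergodic rate $\cO(1/\sqrt T)$ over time-varying networks, on a possibly unbounded convex subset of a Banach space. Existing analyses control the disagreement among agents separately, through a mixing theorem for products of stochastic matrices. We show that this part of the analysis can be omitted. Over one connectivity window, the terms discarded in the usual descent estimate dominate the squared diameter of the iterates. The error caused by disagreement is linear in that diameter, so completing a square finishes the proof. The same inequality yields the nonconvex results of these authors on Hilbert spaces, and an extension that covers the entropic mirror map.
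\end{abstract}

\section{Introduction}

Multi-agent distributed optimization, in the form introduced by Nedi\'c and Ozdaglar \cite{no}, alternates local descent with averaging among neighbors. Motivated by learning problems whose unknown is a function or a measure, Yu, Shi, Yuan and Ho \cite{ysyh} studied such a scheme on Banach spaces and called it distributed functional mirror descent (DFMD). Their main result \cite[Theorem 1]{ysyh} says that, with stepsize $1/\sqrt T$, the time average of each agent's first $T$ iterates has optimization error $\cO(1/\sqrt T)$. The network need only be connected over windows of $B$ steps, and the decision set may be unbounded. Our purpose is to simplify the proof of this theorem.

The established route to results of this kind has four stages. One (a) bounds the length of a local step, (b) proves or quotes the geometric convergence of the products of the communication matrices \cite{noot,rnv}, (c) unrolls the iteration and sums the resulting convolution to bound the disagreement, and (d) inserts this bound into a telescoping descent inequality. The proof in \cite{ysyh} also divides by a running maximum of Bregman radii, which it controls by induction. Earlier and more recent analyses do without this last device. The simplest that we know are those of Doan, Bose, Nguyen and Beck \cite{dbnb} for mirror descent, and of Yuan, Proutiere and Shi \cite[Proposition 2.2]{yps} for projected gradient descent. Both allow unbounded domains, but both go through (a)--(d), even though their graph is fixed. Among other recent simplifications, Alghunaim \cite{alg} avoids unrolling for gradient tracking, and Qiu, Zeng, Mei and Zhang \cite{qzmz} analyze a method that averages in the dual space. These two works take the contraction in (b) as a hypothesis.

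In this work, we remove (a), (b) and (c), and replace them by one application of the Cauchy--Schwarz inequality along a path. The ingredients have clear precedents. The inequality for one mirror step is classical \cite{ct,bt}. Bounding the loss of a quadratic energy by squared gaps along a chain is the method of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{noot} for pure averaging; see also Nedi\'c and Liu \cite{nl}. Paying for a Lipschitz error with the progress of a feasibility step is familiar from random constraint projection methods \cite{ned,wb}. Lemma \ref{lem:jensen} below is a form of the known fact that a Bregman divergence which is separately convex on the whole space is quadratic \cite{eom}. What we add is to combine these ideas on the graph of all iterates in a window, with the energy centered at the optimum, so that convergence to consensus never has to be proved first.

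Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem 1]{ysyh} under its original hypotheses, with an explicit bound for every constant stepsize that is polynomial in the network parameters. The whole proof consists of Lemma \ref{lem:jensen}, Proposition \ref{pro:window} and Theorem \ref{thm:main}. The local objectives need not be differentiable or strictly convex.
\item As byproducts of Proposition \ref{pro:window}, we recover the nonconvex results \cite[Theorems 2 and 3]{ysyh}, and we obtain the convex rate when separate convexity holds only inside the decision set. The proof of the main theorem does not use these byproducts.
\end{itemize}

\noindent\textbf{Notation:} The norms of a real Banach space $\cB$ and of its dual $\cB^*$ are written $\|\cdot\|$ and $\|\cdot\|_*$, and $\la f,g\ra$ is the value of $g\in\cB^*$ at $f\in\cB$. The entries of a matrix $P$ are $[P]_{ij}$. Sums over $i$ or $j$ run over the set of agents $\cV=\{1,\dots,m\}$.

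\section{Problem setting}

Let $\cW$ be a nonempty closed convex subset, possibly unbounded, of a real reflexive Banach space $\cB$. The agents seek to solve
\begin{equation}\label{eq:problem}
\min_{f\in\cW}\ \J(f):=\sum_i\J_i(f),
\end{equation}
and we fix a minimizer $f^*\in\cW$. At time $t\ge1$ they communicate through a nonnegative $m\times m$ matrix $P_t$, whose edge set is $\cE_t=\{(j,i):[P_t]_{ij}>0\}$. The three assumptions of this section are those of \cite{ysyh}, with the same numbering.

\begin{ass}\label{ass:graph}
Every row and every column of $P_t$ sums to one. For some $\zeta\in(0,1)$, all diagonal entries and all nonzero entries of every $P_t$ are at least $\zeta$. For some integer $B\ge1$ and every $k\ge0$, the edges in $\bigcup_{t\in I_k}\cE_t$ make $\cV$ strongly connected, where $I_k=\{kB+1,\dots,(k+1)B\}$.
\end{ass}

\begin{ass}\label{ass:lip}
Each $\J_i$ is convex on $\cW$ and has, at every $f\in\cW$, a subgradient $\partial_f\J_i\in\cB^*$. These subgradients satisfy $\|\partial_f\J_i\|_*\le G$.
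\end{ass}

The mirror map $\Psi:\cB\to\mathbb R$ is G\^ateaux differentiable, with derivative $\partial_f\Psi\in\cB^*$, and $\sigma$-strongly convex for some $\sigma>0$. That is, its Bregman divergence satisfies
\begin{equation}\label{eq:strong}
D(u\|f):=\Psi(u)-\Psi(f)-\la u-f,\partial_f\Psi\ra\ \ge\ \frac\sigma2\|u-f\|^2 .
\end{equation}

\begin{ass}\label{ass:sep}
For all $u,y_1,\dots,y_m\in\cB$ and all weights $a_j\ge0$ with sum one,
$D(u\|\sum_ja_jy_j)\le\sum_ja_jD(u\|y_j)$.
\end{ass}

\section{Convex functional optimization over Banach spaces}\label{sec:convex}

Given $f_{i,1}\in\cW$ and a stepsize $\eta>0$, DFMD takes $g_{i,t}=\partial_{f_{i,t}}\J_i$ and updates
\begin{equation}\label{eq:dfmd}
\textbf{DFMD}\quad\left\{
\begin{aligned}
\hf_{i,t+1}&=\arg\min_{f\in\cW}\big\{\eta\la f,g_{i,t}\ra+D(f\|f_{i,t})\big\},\\
f_{i,t+1}&=\sum_j[P_t]_{ij}\hf_{j,t+1}.
\end{aligned}\right.
\end{equation}
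In \cite{ysyh} the first line is written as the minimization of $D(\cdot\|z)$ over $\cW$, where $\partial_z\Psi=\partial_{f_{i,t}}\Psi-\eta g_{i,t}$. The two objectives differ by a constant, so the algorithms are identical. The minimizer exists and is unique because the objective is lower semicontinuous, coercive and strictly convex on a reflexive space. All iterates lie in $\cW$. The memberships $f_{i,1},f^*\in\cW$ are also used in \cite{ysyh}, where these points are substituted into the optimality condition over $\cW$.

We begin by computing the slack in Assumption \ref{ass:sep}.

\begin{lem}\label{lem:jensen}
Under Assumption \ref{ass:sep}, a convex combination $y=\sum_ja_jy_j$ satisfies, for every $u\in\cB$,
\[
\sum_ja_jD(u\|y_j)-D(u\|y)=\sum_ja_jD(y\|y_j).
\]
\end{lem}
\begin{proof}
The left side is an affine function of $u$, because the terms $\Psi(u)$ cancel. It is nonnegative on all of $\cB$, and hence constant. Evaluate it at $u=y$.
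\end{proof}

Define the energy
\[
\Phi_t(u)=\sum_iD(u\|f_{i,t}).
\]
The \emph{iterates of window $k$} are $f_{i,t}$, $\hf_{i,t+1}$ and $f_{i,t+1}$ with $i\in\cV$ and $t\in I_k$. There are $m(2B+1)\le3mB$ of them. Let $d_k$ be the largest distance between two of them.

\begin{pro}\label{pro:window}
Let Assumptions \ref{ass:graph} and \ref{ass:sep} hold, and put $c=\sigma\zeta/(6mB)$. For arbitrary $g_{i,t}\in\cB^*$ in \eqref{eq:dfmd}, every $u\in\cW$ and every $k\ge0$,
\[
\eta\sum_{t\in I_k}\sum_i\la\hf_{i,t+1}-u,g_{i,t}\ra\le\Phi_{kB+1}(u)-\Phi_{(k+1)B+1}(u)-c\,d_k^2 .
\]
\end{pro}
\begin{proof}
The optimality condition for $\hf_{i,t+1}$, followed by the definition of $D$, gives
\begin{equation}\label{eq:step}
\begin{aligned}
\eta\la\hf_{i,t+1}-u,g_{i,t}\ra
&\le\la u-\hf_{i,t+1},\partial_{\hf_{i,t+1}}\Psi-\partial_{f_{i,t}}\Psi\ra\\
&=D(u\|f_{i,t})-D(u\|\hf_{i,t+1})-D(\hf_{i,t+1}\|f_{i,t}).
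\end{aligned}
\end{equation}
Apply Lemma \ref{lem:jensen} to each row of $P_t$ and add. Since the columns sum to one,
\[
\sum_jD(u\|\hf_{j,t+1})=\Phi_{t+1}(u)+\sum_{i,j}[P_t]_{ij}D(f_{i,t+1}\|\hf_{j,t+1}).
\]
Summing \eqref{eq:step} over $i\in\cV$ and $t\in I_k$ therefore gives the asserted inequality with $c\,d_k^2$ replaced by
\[
R_k=\sum_{t\in I_k}\Big[\sum_iD(\hf_{i,t+1}\|f_{i,t})+\sum_{i,j}[P_t]_{ij}D(f_{i,t+1}\|\hf_{j,t+1})\Big].
\]

Regard the iterates of the window, distinguished by their labels, as the vertices of an undirected graph. For $t\in I_k$, join $f_{i,t}$ to $\hf_{i,t+1}$, and join $\hf_{j,t+1}$ to $f_{i,t+1}$ whenever $(j,i)\in\cE_t$. Each edge has its own term in $R_k$. By \eqref{eq:strong}, this term is at least $\sigma\zeta/2$ times the squared distance between the endpoints.

This graph is connected: the positive diagonals of the $P_t$ link the iterates of each agent into a chain, and the edges from $\bigcup_{t\in I_k}\cE_t$ connect the $m$ chains. Take a simple path between two iterates at distance $d_k$. Its edges have lengths $l_1,\dots,l_n$ with $n<3mB$. The Cauchy--Schwarz and triangle inequalities give
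\[
R_k\ge\frac{\sigma\zeta}2\sum_{r=1}^nl_r^2\ge\frac{\sigma\zeta}{6mB}\Big(\sum_{r=1}^nl_r\Big)^2\ge c\,d_k^2 .\qedhere
\]
\end{proof}

For $\ell\in\cV$, let $\widetilde f_{\ell,T}=\frac1T\sum_{t=1}^Tf_{\ell,t}$. We can now prove the main theorem. Its last assertion is \cite[Theorem 1]{ysyh}.

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:graph}--\ref{ass:sep}, DFMD satisfies, for all $\eta>0$, $T\ge1$ and $\ell\in\cV$,
\[
\J(\widetilde f_{\ell,T})-\J(f^*)\le\frac{\Phi_1(f^*)}{\eta T}+\frac{6m^3B^2G^2}{\sigma\zeta}\Big(1+\frac BT\Big)\eta .
\]
In particular, $\eta=1/\sqrt T$ gives $\J(\widetilde f_{\ell,T})-\J(f^*)=\cO(1/\sqrt T)$.
\end{thm}
\begin{proof}
For $t\in I_k$, the subgradient inequalities for $\J_i$ at $f_{\ell,t}$ and at $f_{i,t}$ give
\begin{equation}\label{eq:convex}
\begin{aligned}
\J_i(f_{\ell,t})-\J_i(f^*)&\le G\|f_{\ell,t}-f_{i,t}\|+\la f_{i,t}-f^*,g_{i,t}\ra\\
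&\le G\|f_{\ell,t}-f_{i,t}\|+G\|f_{i,t}-\hf_{i,t+1}\|+\la\hf_{i,t+1}-f^*,g_{i,t}\ra .
\end{aligned}
\end{equation}
Both distances are at most $d_k$. Hence Proposition \ref{pro:window} with $u=f^*$ yields
\[
\eta\sum_{t\in I_k}\big[\J(f_{\ell,t})-\J(f^*)\big]\le\Phi_{kB+1}(f^*)-\Phi_{(k+1)B+1}(f^*)+2\eta mBG\,d_k-c\,d_k^2 .
\]
Whatever the value of $d_k$, the last two terms add up to at most $(\eta mBG)^2/c$. Sum over the first $\lceil T/B\rceil$ windows. The final energy and the terms with $t>T$ are nonnegative, so
\[
\eta\sum_{t=1}^T\big[\J(f_{\ell,t})-\J(f^*)\big]\le\Phi_1(f^*)+\Big(\frac TB+1\Big)\frac{(\eta mBG)^2}c .
\]
Divide by $\eta T$ and use the convexity of $\J$.
\end{proof}

The proof of the main theorem is now complete. We make two comments on its scope. First, we do not claim that the network constant is optimal; the longer route through the mixing bound of \cite{noot} gives a constant linear in $B$. Second, Lemma \ref{lem:jensen} uses Assumption \ref{ass:sep} for every $u\in\cB$, exactly as it is stated in \cite{ysyh}. This assumption is restrictive. Indeed, the vanishing of the linear part in the lemma says that $\partial_y\Psi=\sum_ja_j\partial_{y_j}\Psi$, so $\Psi$ is quadratic when $m\ge2$ (see \cite{eom} for $\mathbb R^n$). Section \ref{sec:local} shows that Proposition \ref{pro:window} also gives the rate under a weaker assumption that admits nonquadratic mirror maps.

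\section{Nonconvex functional optimization over Hilbert spaces}

In this section $\cW=\cB=\cH$ is a Hilbert space. With $\Psi=\frac12\|\cdot\|^2$, Assumption \ref{ass:sep} holds, $\sigma=1$, and \eqref{eq:dfmd} becomes
\begin{equation}\label{eq:linear}
f_{i,t+1}=\sum_j[P_t]_{ij}(f_{j,t}-\eta g_{j,t}).
\end{equation}
Write $\bar f_t=\frac1m\sum_if_{i,t}$ and $\delta_t=\max_{i,j}\|f_{i,t}-f_{j,t}\|$. The familiar consensus estimate follows from Proposition \ref{pro:window} when the energy is centered at the mean.

\begin{lem}\label{lem:consensus}
Under Assumption \ref{ass:graph}, there are $C_0>0$ and $\gamma\in(0,1)$, depending only on $m,B,\zeta$, such that every sequence \eqref{eq:linear} with $\|g_{i,t}\|\le G$ satisfies $\delta_t\le C_0(\gamma^{t-1}\delta_1+G\eta)$ for all $t\ge1$.
\end{lem}
\begin{proof}
Let $U_k=\min_u\Phi_{kB+1}(u)$. The minimizer $u=\bar f_{kB+1}$ is within $d_k$ of every iterate of window $k$. Thus $U_k\le md_k^2/2$, and Proposition \ref{pro:window} at this $u$ gives $c\,d_k^2\le U_k-U_{k+1}+\eta mBG\,d_k$. By Young's inequality,
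\[
\frac cmU_k\le\frac c2d_k^2\le U_k-U_{k+1}+A,\qquad A=\frac{(\eta mBG)^2}{2c}.
\]
With $\rho=1-c/m\in(0,1)$ we get $U_{k+1}\le\rho U_k+A$, and so $U_k\le\rho^kU_0+mA/c$. Since $U_0\le m\delta_1^2/2$, for $t\in I_k$ we have
\[
\delta_t^2\le d_k^2\le\frac2c(U_k+A)\le\frac mc\rho^k\delta_1^2+\frac2c\Big(1+\frac mc\Big)A .
\]
Set $\gamma=\rho^{1/(2B)}$, note that $\rho^k\le\rho^{-1}\gamma^{2(t-1)}$, and take square roots.
\end{proof}

Distributed functional gradient descent (DFGD) is \eqref{eq:linear} with the Fr\'echet gradients $g_{i,t}=\Df_{f_{i,t}}\J_i$. We drop convexity and keep the following properties, which are the ones used in \cite[Section IV]{ysyh}.

\begin{ass}\label{ass:smooth}
Each $\J_i$ is Fr\'echet differentiable on $\cH$, and its gradient is $L$-Lipschitz and bounded in norm by $G$.
\end{ass}

We say that $\J$ is $\mu$-Polyak--\L ojasiewicz ($\mu$-P\L), with $\mu>0$, if $\|\Df_f\J\|^2\ge2\mu[\J(f)-\J(f^*)]$ for all $f\in\cH$. The standard descent argument for inexact gradients now gives \cite[Theorems 2 and 3]{ysyh}.

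\begin{thm}\label{thm:nonconvex}
Under Assumptions \ref{ass:graph} and \ref{ass:smooth}, DFGD satisfies the following for every $\ell\in\cV$.
\begin{itemize}
\item[(i)] If $\eta=1/(2L\sqrt{T+3})$, then $\frac1T\sum_{t=1}^T\|\Df_{f_{\ell,t}}\J\|^2=\cO(1/\sqrt T)$. If $\J$ is also $\mu$-P\L, then $\frac1T\sum_{t=1}^T[\J(f_{\ell,t})-\J(f^*)]=\cO(1/\sqrt T)$.
\item[(ii)] If $\J$ is $\mu$-P\L{} and $0<\eta<\min\{2m/\mu,1/(4L)\}$, then $\J(f_{\ell,t})-\J(f^*)\le C\nu^{t-1}+\Omega\eta$. Here $\nu=\max\{1-\mu\eta/(2m),\gamma\}\in(0,1)$, and $C,\Omega$ do not depend on $t$ or $\eta$.
\end{itemize}
\end{thm}
\begin{proof}
Put $e_t=\J(\bar f_t)-\J(f^*)\ge0$, $w_t=\Df_{\bar f_t}\J$ and $v_t=\sum_ig_{i,t}$. Then $\bar f_{t+1}=\bar f_t-\frac\eta mv_t$ and $\|v_t-w_t\|\le mL\delta_t$. The gradient of $\J$ is $mL$-Lipschitz and $\eta L\le1$, so
\begin{equation}\label{eq:descent}
\begin{aligned}
e_{t+1}-e_t&\le-\frac\eta m\la v_t,w_t\ra+\frac\eta{2m}\|v_t\|^2
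=\frac\eta{2m}\big(\|v_t-w_t\|^2-\|w_t\|^2\big)\\
&\le\frac{mL^2\eta}2\delta_t^2-\frac\eta{2m}\|w_t\|^2 .
\end{aligned}
\end{equation}

(i) Summing \eqref{eq:descent} and using $\|\Df_{f_{\ell,t}}\J\|^2\le2\|w_t\|^2+2m^2L^2\delta_t^2$, we obtain
\[
\sum_{t=1}^T\|\Df_{f_{\ell,t}}\J\|^2\le\frac{4me_1}\eta+4m^2L^2\sum_{t=1}^T\delta_t^2 .
\]
By Lemma \ref{lem:consensus}, the last sum is $\cO(1+\eta^2T)=\cO(1)$. This proves the first claim, and the P\L{} inequality gives the second.

(ii) Let $q=1-\mu\eta/(2m)\in(0,1)$. By \eqref{eq:descent} and the P\L{} inequality, $e_{t+1}\le qe_t+\frac12mL^2\eta\delta_t^2$. Iterating and applying Lemma \ref{lem:consensus},
\[
e_t\le q^{t-1}e_1+mL^2C_0^2\,\eta\Big(\frac{\delta_1^2}{1-\gamma^2}+\frac{2mG^2\eta}\mu\Big).
\]
The bracket is bounded because $\eta<1/(4L)$. It remains to add the bound $\J(f_{\ell,t})-\J(\bar f_t)\le mG\delta_t\le mGC_0(\gamma^{t-1}\delta_1+G\eta)$.
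\end{proof}

\section{A further scenario: separate convexity inside the decision set}\label{sec:local}

For optimization over probability distributions, the natural mirror map is not defined on the whole space. We return to a Banach space $\cB$ and replace the conditions on $\Psi$, including Assumption \ref{ass:sep}, by the following.

\begin{ass}\label{ass:local}
The iterates \eqref{eq:dfmd} exist and lie in a convex set $\cW_0\subseteq\cW$. The map $\Psi$ is finite on $\cW$ and G\^ateaux differentiable at each point of $\cW_0$. Inequality \eqref{eq:strong} holds for $u\in\cW$ and $f\in\cW_0$, and $D(f^*\|\cdot)$ is convex on $\cW_0$.
\end{ass}

For example, let $\cW$ be the probability simplex in $(\mathbb R^n,\|\cdot\|_1)$, let $\Psi(x)=\sum_rx_r\log x_r$, and start in the set $\cW_0$ of positive probability vectors. A mirror step multiplies the coordinates by positive factors, so the iterates stay in $\cW_0$. Inequality \eqref{eq:strong} with $\sigma=1$ is Pinsker's inequality, and $D(f^*\|\cdot)$ is convex because $-\log$ is.

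In this setting Lemma \ref{lem:jensen} is not available for $\Psi$, and we do use a consensus estimate. It comes from applying Lemma \ref{lem:consensus} to scalar images of the iterates.

\begin{thm}\label{thm:local}
Under Assumptions \ref{ass:graph}, \ref{ass:lip} and \ref{ass:local}, DFMD with $\eta=1/\sqrt T$ satisfies $\J(\widetilde f_{\ell,T})-\J(f^*)=\cO(1/\sqrt T)$ for every $\ell\in\cV$.
\end{thm}
\begin{proof}
Inequality \eqref{eq:step} still holds. Taking $u=f_{i,t}$ there and using \eqref{eq:strong} gives $\|f_{i,t}-\hf_{i,t+1}\|\le\eta G/\sigma$. Hence, for $\phi\in\cB^*$ with $\|\phi\|_*\le1$, the numbers $\la f_{i,t},\phi\ra$ satisfy \eqref{eq:linear} in $\cH=\mathbb R$, with inputs $\la f_{i,t}-\hf_{i,t+1},\phi\ra/\eta$ of modulus at most $G/\sigma$. Apply Lemma \ref{lem:consensus} and take the supremum over $\phi$ to get
\[
\delta_t=\max_{i,j}\|f_{i,t}-f_{j,t}\|\le C_0\big(\gamma^{t-1}\delta_1+\eta G/\sigma\big).
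\]
Convexity of $D(f^*\|\cdot)$ and double stochasticity give $\Phi_{t+1}(f^*)\le\sum_jD(f^*\|\hf_{j,t+1})$. Together with \eqref{eq:step} and \eqref{eq:convex}, this yields
\[
\eta\big[\J(f_{\ell,t})-\J(f^*)\big]\le\Phi_t(f^*)-\Phi_{t+1}(f^*)+\eta mG\big(\delta_t+\eta G/\sigma\big).
\]
The sum of the right sides over $t\le T$ is at most $\Phi_1(f^*)+\cO(\eta+\eta^2T)$. Divide by $\eta T$ and use the convexity of $\J$.
\end{proof}

\section{Conclusion}

We have proved the $\cO(1/\sqrt T)$ ergodic rate of DFMD from one inequality over a connectivity window. The energy lost in the mirror and averaging steps pays for the disagreement among the agents. As a result, the proof needs no bound on the steps or on the iterates, no products of communication matrices, and no consensus lemma. Centering the same inequality at the network mean gives a consensus estimate, from which the rates of DFGD and of the entropic method follow.

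\end{document}
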